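# Constraints as Data: The Heaviest Tails of a Robust Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger proposed to infer a distribution on $n\ge3$ states from randomly observed linear constraints by maximum likelihood. He showed that a Laplace model is robust: it is consistent under every invariant, permutation symmetric mechanism that produces all types of proper constraints. We ask how much heavier the tails of a robust model with a positive continuous density can be. We measure them by the exponent with which the negative log density grows in its fastest direction, which is 1 for the Laplace model. Consider constraints with $k$ nonzero coefficients. Among models that depend only on Jaeger's distance, the infimum of the exponent is exactly $2\log\frac{k}{k-1}\big/\log\frac{2k}{k-1}$. Among all models it lies between $k^{-k}$ and $(C\log k/k)^k$, and so equals $(k!)^{-1+o(1)}$. The upper bound is an explicit construction based on the sharp permanent inequality of Bristiel and Caputo.

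## 1 Introduction

A probability distribution $p$ on $n$ states is often known only through linear constraints, some of which may be wrong. Jaeger [2001] treats such constraints as a random sample whose law depends on $p$, and selects $p$ by maximum likelihood. Because the mechanism behind the sample is unknown, the likelihood comes from a working model. His model has the Laplace density $\exp(-d)$, where $d$ is the distance between the observed constraint and the one expected under $p$.

His Theorem 4.2 shows that, for $n\geq 3$, this model recovers $p$ in the long run under every mechanism in a large class. The class is defined by symmetry and by the occurrence of all types of constraints, with no moment or unimodality assumptions. We call a model with this property *robust*. Jaeger leaves open which other rules are robust. Two examples show what is at stake.

**Example 1.1** In a large collection of expert statements, one coefficient is entered wrongly by many orders of magnitude. Under the Laplace model, the gradient that this constraint contributes to the log likelihood is as large as that of an ordinary constraint of its type. Under a density $\exp(-d^{\,b})$ with $b<1$, the gradient has order $d^{\,b-1}$, so a sufficiently absurd constraint is locally ignored. One would therefore like $b$ to be small.

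**Example 1.2** Let $p$ be uniform on three states. A source picks at random a type of constraint involving all three states. It reports the expected constraint of that type, but with one randomly chosen coefficient doubled. Every report then has the same distance $r$ from what is expected. Under the false hypothesis $(1/5,2/5,2/5)$, a third of the reports have distance $0$ and the others have distance $\sqrt3\,r$. The model $\exp(-d^{\,b})$ eventually prefers the false hypothesis if $\frac23\,3^{b/2}<1$, that is, if $b<0.738\ldots$

Robustness thus limits how strongly outlying constraints can be discounted. We determine this limit in terms of the *arity* $k$ of a constraint, the number of nonzero coefficients in its homogeneous form. A nontrivial bound on the probability of an event has arity $n$, so large arities are common.

For models that depend only on $d$, Example 1.2 is the worst case. The critical exponent is

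$$\alpha_k:=\frac{2\log\frac{k}{k-1}}{\log\frac{2k}{k-1}} .$$

Thus $\alpha_2=1$, $\alpha_3\approx0.738$, $\alpha_{10}\approx0.264$, and $\alpha_k\sim 2/(k\log2)$.

Our main result is that general models do much better. Their critical exponent is positive for each $k$, but only of size $(k!)^{-1+o(1)}$. The reason for the factorial is that a symmetric mechanism may report the $k!$ permutations of a single error pattern, and a false hypothesis can explain one of them perfectly. Most of our work goes into showing that, on the logarithmic scale, no stronger obstruction exists.

In statistical terms these are questions about M-estimators of location. Freedman and Diaconis [1982] showed that nonconvex losses can be inconsistent under symmetric noise on the line. The positive results for nonconvex losses that we know of restrict the noise further, typically by a form of unimodality, or depend on a tuning constant [Freedman and Diaconis, 1982; Mizera, 1994; Tatsuoka and Tyler, 2000]. Jaeger [2003] develops the equivariance side of his approach. We know of no earlier model with an exponent below 1 that is robust in his sense. Our construction relies on an inequality of Bristiel and Caputo [2024]. Other borrowed techniques are credited where they are used.

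## 2 The Space of Constraint Models

We recall the setting of [Jaeger, 2001] in logarithmic coordinates. Throughout, $n\ge3$, all distributions $p$ are strictly positive, and $u$ is the uniform distribution. Logarithms are natural, and $\mathbb E_\pi$ is the average over a uniformly random permutation $\pi$ of coordinates.

A constraint $\sum_i s_ip_i\le0$ is identified with the vector $s$ up to a positive factor. We consider only *proper* constraints, which have coefficients of both signs. Those with sign vector $\zeta$ form the *sector* $S^\zeta$. Its *support* is $A=\{i:\zeta_i\ne0\}$, and its arity is $k=|A|$.

Let $V_A$ be $\mathbb R^A$ modulo constant vectors, and write $V_k$ for $V_{\{1,\dots,k\}}$. The map

$$x(s):=(\log|s_i|)_{i\in A}$$

identifies $S^\zeta$ with $V_A$. We put $\|x\|:=\max_i x_i-\min_i x_i$, and let $|x|$ be the Euclidean norm of the representative of $x$ with sum zero. Jaeger's distance is $d^\zeta(s,s')=\sqrt{2k}\,|x(s)-x(s')|$.

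For a positive vector $r$, let $g_r(s):=(r_is_i)_i$. A family $(F_p)_p$ of distributions on constraints is *$G$-invariant* if $g_p$ carries $F_p$ to $F_u$ for every $p$. This is equivalent to Jaeger's definition. We parameterize $p$ by $\theta=\log p\in V_n$. Then $g_p$ translates $x(s)$ by the restriction $\theta_A$.

**Definition 2.1** A *mechanism* is a $G$-invariant family such that $F_u$ is permutation invariant and gives positive probability to every proper sector.

These are the hypotheses of Jaeger's robustness theorem.

**Definition 2.2** A *model* consists of continuous *losses* $\rho_\zeta:V_A\to\mathbb R$, one for each proper sector, such that $l_u(s):=\exp(-\rho_\zeta(x(s)))$ is a permutation invariant probability density with respect to Lebesgue measure on the sectors. It defines the likelihoods

$$l_p(s):=l_u(g_p(s))=\exp\big(-\rho_\zeta(x(s)+\theta_A)\big).$$

Let $\mathit{sel}(s_1,\dots,s_N)$ be the set of maximizers of $\prod_j l_p(s_j)$. The model is *robust* if, for every mechanism and every $p$, the following holds almost surely under independent sampling from $F_p$: the set $\mathit{sel}(s_1,\dots,s_N)$ is nonempty for large $N$ and converges to $\{p\}$.

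Fix reference constraints $m(\zeta)\in S^\zeta$ with $m(\pi\zeta)=\pi m(\zeta)$ for all $\pi$, for instance $m(\zeta)=\zeta$. A model is *radial* if on each sector its loss is a function of $d^\zeta(s,m(\zeta))$.

**Definition 2.3** The *tail exponent* of a model on $S^\zeta$ is

$$\limsup_{R\to\infty}\frac{\log\max_{\|x\|\le R}\rho_\zeta(x)}{\log R}.$$

Let $\tau(n,k)$ be its infimum over robust models and sectors of arity $k$. Let $\tau_{\rm rad}(n,k)$ be the same infimum over robust radial models.

Since $l_u$ is integrable, each loss is unbounded above, and the definition makes sense. The exponent does not depend on the choice of norm or origin. We use the fastest direction of growth because an outlier may lie in any direction.

**Theorem 2.4** There is an absolute constant $C$ such that, for all $n\ge3$ and $2\le k\le n$,

$$\tau_{\rm rad}(n,k)=\alpha_k, \tag{1}$$

$$k^{-k}\le\tau(n,k)\le\Big(\frac{C\log k}{k}\Big)^{k}. \tag{2}$$

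The upper bounds hold for all arities simultaneously:

(a) If $b_2=1$ and $\alpha_k<b_k\le1$ for $3\le k\le n$, then the model $l_u(s)\propto\exp(-d^\zeta(s,m(\zeta))^{b_k})$ is robust.

(b) There is a robust model whose tail exponent is at most $(C\log k/k)^k$ on every sector of every arity $k$.

In particular, no robust model has a density bounded below by a negative power of $1+d^\zeta(s,m(\zeta))$ on a sector. This excludes Student-type models.

## 3 Criteria for Robustness

Robustness is governed by a sub-mean-value inequality in which permutation orbits take the place of spheres.

**Lemma 3.1** In a robust model, for every proper sector, every $x\in V_A$ and every $\theta\in V_n$,

$$\rho_\zeta(x)\le\mathbb E_\pi\,\rho_\zeta\big(x+(\pi\theta)_A\big). \tag{3}$$

*Proof.* Suppose (3) fails at $x=x(s)$ and $\theta=\log p$. Let $F^0$ be the law of $\pi s$. Since $l_p(\pi s)=l_{\pi^{-1}p}(s)$, the two sides of (3) are the expectations of $-\log l_u$ and $-\log l_p$ under $F^0$.

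Mix $F^0$ with a small multiple of a finitely supported, permutation invariant law that charges all proper sectors. The mixture is the law $F_u$ of a mechanism, and its expected loss is still smaller at $p$ than at $u$. By continuity, it is smaller by a fixed margin than at all points of a compact neighborhood of $u$. As $F_u$ has finite support, the average sample loss almost surely converges uniformly on compact sets. Hence $\mathit{sel}$ eventually misses that neighborhood. ∎

**Definition 3.2** A *power loss of degree* $b\in(0,1]$ is a function $\rho$ on $V_k$ that is symmetric in the coordinates, is positive and locally Lipschitz away from $0$, and satisfies $\rho(tx)=t^b\rho(x)$ for $t\ge0$. It is *orbit subharmonic* if

$$\rho(x)\le\mathbb E_\pi\,\rho(x+\pi\theta)\qquad(x,\theta\in V_k),$$

and *strictly* so if the inequality is strict whenever $\theta\ne0$.

For every power loss there are $c_0,c_1>0$ such that

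$$\rho(x)\ge c_0\|x\|^b,\qquad|\rho(x+y)-\rho(x)|\le c_1\min\big(\|y\|^b,\ \|y\|\,\|x\|^{b-1}\big). \tag{4}$$

The first bound follows from compactness of the unit sphere. For the second, if $\|y\|\le\|x\|/2$, rescale to $\|x\|=1$ and use the Lipschitz property. Otherwise both values of $\rho$ are $O(\|y\|^b)$.

**Lemma 3.3** For $2\le k\le n$ let $\rho_k$ be an orbit subharmonic power loss on $V_k$, and let $\rho_n$ be strictly orbit subharmonic. Then the model $\rho_\zeta(x)=\rho_k(x-x(m(\zeta)))+\text{const}$ is robust.

*Proof.* We follow the usual consistency argument [Huber, 1967]. By (4) the density can be normalized. By $G$-invariance we may assume that the true distribution is $u$. Put $y=x(s)-x(m(\zeta))$. The rule minimizes the sample average $R_N(\theta)$ of

$$\rho_k(y+\theta_A)-\rho_k(y).$$

By (4) these terms are bounded for fixed $\theta$, and equicontinuous in $\theta$. The strong law on a countable dense set therefore shows that, almost surely, $R_N$ converges uniformly on compact sets to its continuous expectation $R$.

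Given the support $A$, the law of $y$ is invariant under permutations of $A$. Averaging over these and using the symmetry of $\rho_k$ gives

$$R(\theta)=\mathbb E\big[\mathbb E_\pi\,\rho_k(y+\pi\theta_A)-\rho_k(y)\big].$$

Arity $n$ has positive probability, so $R(\theta)>0=R(0)$ for $\theta\ne0$.

It remains to confine the minimizers to a compact set. Fix $k$, and let $b,c_0,c_1$ belong to $\rho_k$. All supports of size $k$ have the same probability $\gamma>0$. For a sufficiently large constant $B$, the following hold almost surely for all large $N$:

- For each $A$ of size $k$, a fraction at least $\gamma/2$ of the sample has support $A$ and $\|y\|\le B$.
- A fraction at most $c_0\gamma/(4c_1)$ has arity $k$ and $\|y\|>B$.

A term of the first kind is at least $c_0\|\theta_A\|^b-2c_1B^b$, and a term of the second kind is at least $-c_1\|\theta\|^b$. Some $A$ of size $k$ has $\|\theta_A\|=\|\theta\|$. Hence arity $k$ contributes at least $\frac14c_0\gamma\|\theta\|^b-2c_1B^b$ to $R_N(\theta)$.

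Summing over $k$ shows that $R_N>0=R_N(0)$ outside a fixed compact set. Minimizers therefore exist, and they converge to $0$. ∎

For a power loss of degree $b$, (4) shows that a constraint at distance $d$ from its reference has

$$|\log l_p(s)-\log l_{p'}(s)|=O(d^{\,b-1})\qquad(d\to\infty),$$

locally uniformly in $p,p'$. Conversely, summing along a segment shows that such a bound with $b>0$ forces a tail exponent of at most $b$ in any model. Theorem 2.4 therefore also describes how quickly the influence of an outlier can decay.

## 4 Lower Bounds and Radial Models

**Proof of the lower bound in (2).** Let $\rho=\rho_\zeta$ belong to a robust model, and put

$$\Gamma(R):=\max_{\|x\|\le R}\rho(x)-\rho(0).$$

Given $x$ with $\|x\|\le R$, draw the $n$ coordinates of $\theta$ independently and uniformly from the list $(-x_i)_{i\in A}$, and average (3) over $\theta$. The point $x+(\pi\theta)_A$ always has norm at most $2R$, and it is $0$ with probability at least $k^{-k}$. Hence

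$$\Gamma(R)\le(1-k^{-k})\,\Gamma(2R).$$

Iterating from a radius with $\Gamma(R)>0$ gives a tail exponent of at least $-\log_2(1-k^{-k})\ge k^{-k}$. ∎

For $k=n$, the choice $\theta=-x$ improves the bound to $1/n!$.

**Proof of the lower bound in (1).** Write $\rho_\zeta(x)=f(|x-x^0|)$. Apply (3) with $x=x^0+te_i$ and $\theta=-te_i$, where $i\in A$ and $e_i$ is a unit coordinate vector. For $l\ne i$ in $A$ we have $|e_i-e_l|=\kappa|e_i|$, with $\kappa=\sqrt{2k/(k-1)}$. After cancelling the terms with $(\pi\theta)_A=0$, we obtain

$$kf(r)\le f(0)+(k-1)f(\kappa r)\qquad(r>0).$$

Thus $f(\kappa r)-f(0)\ge\frac{k}{k-1}(f(r)-f(0))$. Iterating from a radius with $f(r)>f(0)$ gives a tail exponent of at least $\log\frac{k}{k-1}/\log\kappa=\alpha_k$. ∎

**Theorem 4.1** For $k\ge3$ and $\alpha_k<b\le1$, the power loss $|x|^b$ on $V_k$ is strictly orbit subharmonic.

*Proof.* The case $b=1$ follows from the others by Jensen's inequality, so let $b<1$. The case $x=0$ is clear. Let $x,\theta$ be nonzero with sum zero, and put

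$$D=k-1,\qquad t=\frac{|\theta|}{|x|},\qquad X=\frac{\langle x,\pi\theta\rangle}{|x|\,|\theta|}\in[-1,1].$$

We must show that $\mathbb E\,\psi(X)>1$ for $\psi(c):=(1+t^2+2tc)^{b/2}$.

Each coordinate of $\pi\theta$ has mean $0$ and variance $|\theta|^2/k$, and distinct coordinates have covariance $-|\theta|^2/(kD)$. Hence $\mathbb EX=0$ and $\mathbb EX^2=1/D$. The law with mass $1/k$ at $-1$ and mass $D/k$ at $1/D$ has the same two moments.

We compare the two laws by Hermite interpolation, a standard device for potentials of spherical designs [Cohn and Kumar, 2007; Boyvalenkov et al., 2023]. Let $P$ be the quadratic that agrees with $\psi$ at $-1$, and to first order at $1/D$. Since $\psi'''>0$ on $(-1,1)$, the remainder formula gives

$$\psi(c)-P(c)=\tfrac16\psi'''(\eta)(c+1)(c-1/D)^2\ge0\qquad(-1\le c\le1).$$

Therefore

$$\mathbb E\,\psi(X)\ge\mathbb E\,P(X)=H(t):=\frac{|1-t|^b+D\,(1+2t/D+t^2)^{b/2}}{k}.$$

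We have $H(0)=1$, and $H(1)>1$ is exactly the condition $b>\alpha_k$. On $(0,1)$, the derivative $H'$ has the sign of

$$L(t):=\log(1+Dt)+(1-b)\log(1-t)-(1-b/2)\log(1+2t/D+t^2).$$

Write $L'$ over the denominator $(1+Dt)(1-t)(1+2t/D+t^2)$. The cubic terms in the numerator cancel. The numerator is negative at $1$, and it is positive at $0$ because $L'(0)=(D+1)(D-2+b)/D$. Having degree at most two, it changes sign exactly once in $(0,1)$.

Since $L(0)=0$ and $L(t)\to-\infty$ as $t\to1$, the function $L$ is first positive and then negative. So $H$ first increases and then decreases on $[0,1]$, which gives $H>1$ on $(0,1]$. For $t>1$ we have $H(t)=t^bH(1/t)>1$. ∎

On $V_2$ the loss $|x|$ is orbit subharmonic by convexity. Lemma 3.3 now gives Theorem 2.4(a) and completes the proof of (1).

## 5 A Model with Nearly Optimal Tails

In this section $k$ exceeds a sufficiently large absolute constant. Write $\chi(t):=e^{\sqrt{-1}\,t}$, and for $x\in\mathbb R^k$ put

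$$\varphi_x(\xi):=\frac1k\sum_{i=1}^k\chi(\xi x_i),\qquad Q(x):=\int_0^1|\varphi_x(\xi)|^2\,d\xi .$$

The function $Q$ is well defined on $V_k$ and measures how concentrated the coordinates of $x$ are. A change of variables gives $Q(x/2)\le2Q(x)$. We use the parameters

$$q:=\frac{160\log k}{k},\qquad\delta:=\Big(\frac{C_0\log k}{k}\Big)^{k-1},\qquad C_0:=2\cdot10^5e^{13}.$$

The construction rests on a function with a peak at $0$ that decreases under orbit averaging wherever its value exceeds $\delta$.

**Proposition 5.1** There is a symmetric Lipschitz function $K$ on $V_k$ such that:

(a) $K(0)=1$, and $0<K(x)<1$ for $x\ne0$.

(b) If $Q(x)\ge q$ and $\theta\ne0$, then $\mathbb E_\pi K(x+\pi\theta)<K(x)$.

(c) If $Q(x)\le2q$, then $K(x)\le\delta$.

We first show how $K$ yields the model.

**Theorem 5.2** For all sufficiently large $k$ and $2\delta\le b<1$, the function

$$\rho(x):=\sup_{t>0}\ t^b\big(1-K(x/t)\big) \tag{5}$$

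is a strictly orbit subharmonic power loss of degree $b$.

*Proof.* Symmetry and homogeneity are immediate. Let $\Lambda$ be a Lipschitz constant of $K$. For $x\ne0$, the expression in (5) is positive, continuous in $t$, and at most $t^b\min(1,\Lambda\|x\|/t)$. So the supremum is attained, at some $t\ge\rho(x)^{1/b}$. For this $t$ and every $y$,

$$\rho(x)-\rho(y)\le\Lambda t^{b-1}\|x-y\|.$$

Since $\rho\ge1-K$, the maximizers are locally bounded below away from $x=0$. Hence $\rho$ is locally Lipschitz there.

We claim that a maximizer satisfies $Q(x/t)\ge q$. Otherwise $Q(x/2t)<2q$, and by (c) the value at $2t$ is at least $t^b4^{\delta}(1-\delta)$. As $\delta\le1/4$, this exceeds $t^b$, which contradicts maximality.

We may therefore apply (b) at $x/t$. For $\theta\ne0$,

$$\mathbb E_\pi\,\rho(x+\pi\theta)\ge t^b\big(1-\mathbb E_\pi K(x/t+\pi\theta/t)\big)>\rho(x).$$

At $x=0$ the strict inequality is clear. ∎

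For large $k$ take $b=2\delta$, which is at most $(2C_0\log k/k)^k$. For the finitely many remaining $k$, take the loss $|x|$ and enlarge $C$. Lemma 3.3 then gives Theorem 2.4(b) and the upper bound in (2).

It remains to prove Proposition 5.1. We build $K$ from two functions. The first, $U$, has a very high peak but may increase slightly under orbit averaging. The second, $W$, decreases by enough to compensate. Both are mixtures of products, in the spirit of the method of mixtures of Robbins [1970].

### 5.1 Averaging products

Put $\lambda:=\log k!/(k\log k)$. Then $\frac12\le1-1/\log k\le\lambda\le1$. We use the following result.

**Theorem 5.3** (Bristiel and Caputo [2024], Corollary 1.14) The permanent of a nonnegative $k\times k$ matrix is at most the product of the $\ell_{1/\lambda}$-norms of its rows.

For $h:\mathbb R\to[0,\infty)$ and $x,\theta\in\mathbb R^k$ define

$$[h](x):=\prod_{i=1}^k h(x_i)^\lambda,\qquad P_\theta h(t):=\frac1k\sum_{l=1}^k h(t+\theta_l).$$

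Apply Theorem 5.3 to the matrix $(h(x_i+\theta_l)^\lambda)_{i,l}$ and divide by $k!=k^{\lambda k}$. This gives

$$\mathbb E_\pi[h](x+\pi\theta)\le[P_\theta h](x). \tag{6}$$

On trigonometric polynomials, $P_\theta$ multiplies the $j$th coefficient by $\varphi_\theta(j)$. We therefore mix over the coefficients using the measure $\nu$ on $\mathbb C\setminus\{0\}$ with Lebesgue density $1/(2\pi|z|^2)$, which is invariant under multiplication. The annulus $\Omega:=\{1/k<|z|\le1\}$ has $\nu(\Omega)=\log k$. A disc of radius $1/k$ inside $\Omega$ has measure at least $1/(2k^2)$.

We measure the size of $\theta$ by

$$a_\theta(\xi):=1-|\varphi_\theta(\xi)|^2=\frac1{k^2}\sum_{i,l}\big(1-\cos\xi(\theta_i-\theta_l)\big),$$

$$v(\theta):=\frac1{k^2}\sum_{i,l}\min\big(1,(\theta_i-\theta_l)^2\big).$$

**Lemma 5.4**

(a) $a_\theta(\xi)\le2v(\theta)$ for $0\le\xi\le1$.

(b) If $B\subseteq[0,1]$ has Lebesgue measure $|B|\ge9/k$, then $\int_Ba_\theta(\xi)\,d\xi\ge k^{-3}v(\theta)$.

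(c) If $|c|\le1$, then $\nu\{z\in\Omega:|cz|\le1/k\}\le2(1-|c|^2)\log k$.

*Proof.* Part (a) follows from $1-\cos y\le\min(2,y^2/2)$.

For (b), let $\Delta>0$ and $\varepsilon=|B|\min(1,\Delta)/8$. The set of $\xi\in[0,1]$ for which $\xi\Delta$ is within $\varepsilon$ of $2\pi\mathbb Z$ consists of at most $2\max(1,\Delta)$ intervals of length at most $2\varepsilon/\Delta$. Its measure is thus at most $|B|/2$. Outside this set, $1-\cos\xi\Delta\ge\varepsilon^2/5$. Hence

$$\int_B(1-\cos\xi\Delta)\,d\xi\ge\frac{|B|^3}{640}\min(1,\Delta^2)\ge k^{-3}\min(1,\Delta^2).$$

Now average over the differences $\Delta=|\theta_i-\theta_l|$.

In (c) the measure equals $\min(\log(1/|c|),\log k)$. If $|c|^2\le1/2$, use the second term. Otherwise use $\log(1/|c|)\le1-|c|^2$. ∎

### 5.2 The peak

Let $M:=\lfloor k/\log k\rfloor$. For $z\in(\Omega\cup\{0\})^M$ put

$$h_z(t):=1+\frac2k\,\#\{j:z_j=0\}+2\,\mathrm{Re}\sum_{j=1}^Mz_j\chi(jt).$$

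Let $Z$ be the set of $z$ for which $h_z\ge1/4$ everywhere. Let $\mu$ be the probability measure obtained by restricting $\nu$ to $\Omega$, adding an atom of mass $k^9$ at $0$, and normalizing. Define

$$U(x):=\int_Z[h_z](x)\,d\mu^M(z).$$

**Lemma 5.5** The function $U$ is well defined on $V_k$. It is positive, smooth, symmetric and $2\pi$-periodic in each coordinate, and $U\le U(0)$. Moreover,

$$\mathbb E_\pi U(x+\pi\theta)\le U(x)\exp\Big(\frac{2\log k}{k^{9}}\sum_{j=1}^Ma_\theta(j)\Big), \tag{7}$$

$$U(x)\le\Big(18+36\sum_{j=1}^{2M}|\varphi_x(j)|^2\Big)^k, \tag{8}$$

$$U(0)\ge\Big(\frac{k}{2e^{13}\log k}\Big)^k. \tag{9}$$

*Proof.* Symmetry and periodicity are clear. Smoothness follows from $h_z\ge1/4$, and positivity from $0\in Z$. The rotations $z_j\mapsto\chi(jt)z_j$ preserve $Z$ and $\mu^M$, so $U$ is unchanged when a constant is added to $x$. The same rotations, together with the inequality of means

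$$[h](x)\le\frac1k\sum_ih(x_i)^{\lambda k}, \tag{10}$$

show that $U(x)\le U(0)$.

*Proof of (7).* Put $z_j'=\varphi_\theta(j)z_j$ if this number has modulus greater than $1/k$, and $z_j'=0$ otherwise. Each newly discarded term of $P_\theta h_z$ is at most $2/k$, and it is replaced by the constant $2/k$. Hence $P_\theta h_z\le h_{z'}$ pointwise. In particular, $z\in Z$ implies $z'\in Z$, and (6) gives

$$\mathbb E_\pi U(x+\pi\theta)\le\int\mathbf 1_Z(z')\,[h_{z'}](x)\,d\mu^M(z).$$

By the invariance of $\nu$, the image of $\mu$ under $z_j\mapsto z_j'$ is at most $\mu$ on $\Omega$. By Lemma 5.4(c), its atom at $0$ is at most $1+2k^{-9}a_\theta(j)\log k$ times that of $\mu$. Multiplying these factors proves (7).

*Proof of (8).* For $z\in Z$, the Fejér–Riesz theorem gives $h_z=|f|^2$ with $f(t)=\sum_{j=0}^Mc_j\chi(jt)$. With normalized measure on the circle, $\|f\|_2^2\le1+2M/k\le2$.

Let $\Phi_N\ge0$ be the Fejér kernel with Fourier coefficients $(1-|j|/N)_+$. The kernel $2\Phi_{2M}-\Phi_M$ has coefficient $1$ for $|j|\le M$, so convolution with it fixes $f$. Thus $|f|\le|f|*\Psi$ for $\Psi:=2\Phi_{2M}+\Phi_M$. The coefficients of $\Psi$ lie in $[0,3]$ and vanish for $|j|\ge2M$. Cauchy–Schwarz and Parseval give

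$$\Big(\frac1k\sum_i|f(x_i)|\Big)^2\le\|f\|_2^2\,\Big\|\frac1k\sum_i\Psi(x_i-\cdot)\Big\|_2^2\le18\Big(1+2\sum_{j=1}^{2M}|\varphi_x(j)|^2\Big).$$

By the inequality of means, $\prod_ih_z(x_i)$ is at most the $k$th power of the right side. As $\lambda\le1$, (8) follows.

*Proof of (9).* Let each $z_j$ range over the disc of radius $1/k$ about $\frac12(1-\frac{j}{M+1})$. For large $k$ these discs lie in $\Omega$, and each has $\mu$-measure at least $k^{-12}$. Their product has measure at least $k^{-12M}\ge e^{-12k}$. On this product,

$$h_z\ge\tfrac12(1+\Phi_{M+1})-2M/k\ge\tfrac14+\tfrac12\Phi_{M+1}.$$

So $z\in Z$ and $h_z(0)\ge k/(2\log k)$. Since $\lambda\ge1-1/\log k$, we get $h_z(0)^\lambda\ge k/(2e\log k)$, which proves (9). ∎

### 5.3 The compensation

For $|z|\le1$ put $w_z(t):=1+\frac12\mathrm{Re}(z\chi(t))$, and define

$$I(x):=\int_\Omega[w_z](x)\,(1-|z|^2)\,d\nu(z),\qquad W(x):=k^7+I(x).$$

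**Lemma 5.6** The function $W$ is well defined on $V_k$. It is positive, smooth, symmetric and $2\pi$-periodic in each coordinate. We have $W(x)\le W(0)$, strictly unless all $\chi(x_i)$ coincide. With $a=a_\theta(1)$,

$$\mathbb E_\pi W(x+\pi\theta)\le W(x)\exp\Big(\frac{4a\log k}{k^7}-\frac{a}{2k^2}\,\mathbf 1\{|\varphi_x(1)|^2\ge q/2\}\Big). \tag{11}$$

*Proof.* The first assertions follow as for $U$. If two of the $\chi(x_i)$ differ, then (10) is strict for $h=w_z$ and almost every $z$.

Put $c=\varphi_\theta(1)$, so that $P_\theta w_z=w_{cz}$ and $a=1-|c|^2$. By (6),

$$\mathbb E_\pi I(x+\pi\theta)\le\int_\Omega[w_{cz}](x)\,(1-|z|^2)\,d\nu(z).$$

Where $|cz|\le1/k$, the integrand is at most $(1+\frac1{2k})^k\le2$. By Lemma 5.4(c), this region contributes at most $4a\log k$.

The remaining region is empty if $c=0$. Otherwise we take $cz$ as the new variable. This gives the integral of $[w_z](x)$ over $\Omega$ with the weight

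$$\big(1-|z|^2/|c|^2\big)_+\le\big(1-(1+a)|z|^2\big)_+\le(1-|z|^2)(1-a|z|^2).$$

As $|z|>1/k$ on $\Omega$, this region contributes at most $(1-ak^{-2})I(x)$. Consequently

$$\frac{\mathbb E_\pi W(x+\pi\theta)}{W(x)}\le1+\frac{4a\log k}{k^7}-\frac a{k^2}\cdot\frac{I(x)}{k^7+I(x)}.$$

It now suffices to show that $|\varphi_x(1)|^2\ge q/2$ implies $I(x)\ge k^7$. From $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ we obtain

$$\sum_i\log w_z(x_i)\ge k\Big(\tfrac12\mathrm{Re}(z\varphi_x(1))-\tfrac14|z|^2\Big).$$

Choose $z^0$ of modulus $\sqrt{q/2}$ with $z^0\varphi_x(1)>0$. At $z^0$ the right side is at least $kq/8=20\log k$. It is $k$-Lipschitz on the unit disc, so it is at least $20\log k-1$ within distance $1/k$ of $z^0$.

For large $k$ this small disc lies in $\Omega$. On it, $1-|z|^2\ge1/2$, and $[w_z](x)\ge k^{10}/2$ because $\lambda\ge1/2$. Hence $I(x)\ge k^8/8\ge k^7$. ∎

### 5.4 Proof of Proposition 5.1

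Let $J:=[\frac1{4M},\frac1{2M}]$, and define $K$ as a weighted geometric mean:

$$\log K(x):=\Big(1-\frac1k\Big)\,4M\!\int_J\log\frac{U(\xi x)}{U(0)}\,d\xi+\frac1k\int_0^1\log\frac{W(\xi x)}{W(0)}\,d\xi. \tag{12}$$

The functions $\log U$ and $\log W$ are smooth and periodic, hence Lipschitz. So $\log K$ is Lipschitz and nonpositive, and $K$ is Lipschitz. It is clearly symmetric.

(a) Let $x\ne0$ in $V_k$. For all small $\xi>0$, the numbers $\chi(\xi x_i)$ do not all coincide. The second integral in (12) is then negative by Lemma 5.6.

(b) For positive random variables $Y_\omega$ and a probability measure on the indices $\omega$, Hölder's inequality states that

$$\mathbb E\exp\int\log Y_\omega\le\exp\int\log\mathbb EY_\omega .$$

The weights in (12) have total mass 1, so this applies to $K(x+\pi\theta)$.

Let $B:=\{\xi\in[0,1]:|\varphi_x(\xi)|^2\ge q/2\}$. From $q\le Q(x)\le|B|+q/2$ we get $|B|\ge q/2\ge9/k$. Apply (7) and (11) to $\xi x$ and $\xi\theta$, noting that $a_{\xi\theta}(j)=a_\theta(j\xi)$. All frequencies that occur lie in $[0,1]$. Lemma 5.4(a) and (b) therefore give

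$$
\begin{aligned}
\log\frac{\mathbb E_\pi K(x+\pi\theta)}{K(x)}
&\le\frac{4M\log k}{k^9}\,v(\theta)+\frac1k\Big(\frac{8\log k}{k^7}\,v(\theta)-\frac1{2k^2}\int_Ba_\theta(\xi)\,d\xi\Big)\\
&\le\Big(\frac{4+8\log k}{k^8}-\frac1{2k^6}\Big)v(\theta).
\end{aligned}
$$

For large $k$ and $\theta\ne0$ this is negative.

(c) For every $y>0$, the sum of $1/j$ over the integers in $[y,2y]$ is at most 2. Substituting $\eta=j\xi$, we find

$$4M\int_J\sum_{j=1}^{2M}|\varphi_x(j\xi)|^2\,d\xi\le4M\int_0^1|\varphi_x(\eta)|^2\sum_{2M\eta\le j\le4M\eta}\frac1j\;d\eta\le8MQ(x).$$

If $Q(x)\le2q$, this is at most $2560$. By (8) and the concavity of the logarithm,

$$4M\int_J\log U(\xi x)\,d\xi\le k\log(18+36\cdot2560)\le k\log10^5.$$

The second term of (12) is nonpositive. Together with (9), this gives $K(x)\le(C_0\log k/k)^{k-1}=\delta$. ∎

This completes the proof of Theorem 2.4.

## 6 Conclusion

Jaeger's robustness guarantee extends to models with much heavier tails than the Laplace model. On constraints of arity $k\ge3$, his distance can be raised to any power in $(\alpha_k,1]$, and no radial model has a tail exponent below $\alpha_k$. A loss that also responds to how the coordinates of the error cluster can reach the exponent $(k!)^{-1+o(1)}$, and no robust model does better on this scale.

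The two bounds in (2) agree to first order in the logarithm, but differ by a factor $(C\log k)^k$. We do not know whether $\tau(n,k)\le C^k/k!$ holds for an absolute constant $C$. Our constants are large, so the construction of Section 5 is shown to improve on the radial models only for very large arity. Finally, our results concern consistency and the influence of distant constraints. They do not address accuracy on small samples or the cost of maximizing a nonconcave log likelihood.
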